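# The Memory Cost of Exactness in Decentralized Multitask Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Exact subspace diffusion removes the bias of decentralized multitask learning by having every agent store a second vector as large as its model. We ask how much of this memory is necessary. To a network and a constraint subspace of dimension $P$ we associate a number $r$, the local rank. We prove that every smooth, time-invariant algorithm that uses one exchange per iteration, stores its models, and tracks the exact solution from an equilibrium needs at least $r-P$ auxiliary scalars. Conversely, if the subspace is in general position and admits a combination matrix, then $2r$ scalars suffice. So do $\lceil P/(d+1)\rceil$ scalars per agent, where $d$ is the minimum degree. Under standard strong convexity, smoothness and noise conditions, our algorithm converges linearly with exact gradients and small step-sizes, and it retains the centralized mean-squared deviation to first order. For $K$ agents with $M$-dimensional models on a $d$-regular network, the cost $P/(d+1)$ is asymptotically optimal for almost every such subspace when $d\ll K$ and $d\ll P\ll dM$. For consensus, we determine the least total memory on every connected network to within $M$ scalars.

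## 1. Introduction

Suppose that each of $K$ agents holds a model $w_k\in\mathbb R^M$ and a risk $J_k(w_k)$. Write $w=\mathrm{col}\{w_k\}$ and $\mathcal J(w)=\sum_kJ_k(w_k)$. In subspace constrained multitask learning [1]–[3], the network seeks

$$w^\star\triangleq\arg\min_w\ \mathcal J(w)\quad\text{subject to } w\in\mathcal R(\mathcal U),\tag{1}$$

where $\mathcal U\in\mathbb R^{KM\times P}$ has orthonormal columns and $\mathcal R(\cdot)$ denotes the range. The choice $\mathcal U=K^{-1/2}\mathbb 1_K\otimes I_M$ gives consensus optimization. The choice $\mathcal U=V\otimes I_M$, where $V$ holds $p$ graph Fourier modes, gives bandlimited tasks with $P=pM$.

The diffusion strategy of [2] stores nothing besides the models, but it is biased at a constant step-size. Wadehra, Nassif and Vlaski [1] remove this bias with exact subspace diffusion. With one local update per exchange, it reads

$$\psi_i=w_{i-1}-\mu\widehat{\nabla\mathcal J}(w_{i-1}),\qquad w_i=\tfrac12(I+\mathcal A)(w_{i-1}+\psi_i-\psi_{i-1}),\tag{2}$$

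where $\mathcal A$ is a combination matrix and $\psi_0=w_0$. The correction requires $\psi_{i-1}$, and hence doubles the state of every agent.

This cost looks unavoidable. At the solution, the gradient can be any vector orthogonal to $\mathcal R(\mathcal U)$, and cancelling it seems to call for $KM-P$ dual variables. We show that the true cost is governed by a different quantity, which depends jointly on the subspace and the network and can be far smaller.

## 2. Problem Formulation and Related Works

### 2.1. Network Model

The graph is undirected, and the neighborhood $\mathcal N_k$ includes $k$ itself. Let $\mathcal P=\mathcal U\mathcal U^{\mathsf T}$ and $\mathcal P^\perp=I-\mathcal P$. As in [1], a *combination matrix* is a symmetric matrix $\mathcal A$ with $M\times M$ blocks $A_{k\ell}$ such that

$$A_{k\ell}=0\ \text{ for }\ell\notin\mathcal N_k,\qquad \mathcal A\mathcal P=\mathcal P,\qquad \lambda\triangleq\|\mathcal A-\mathcal P\|<1.\tag{3}$$

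Let $U_k\in\mathbb R^{M\times P}$ be the block of $\mathcal U$ belonging to agent $k$, and let $\mathcal U_S$ stack these blocks over a set $S$ of agents. The subspace is in *general position* if $P\le(K-1)M$ and

$$\operatorname{rank}\mathcal U_S=\min\{|S|M,P\}\quad\text{for every }S.\tag{4}$$

Subject to the bound on $P$, this holds for consensus, for almost every subspace, and for $V\otimes I_M$ whenever every $p$ rows of $V$ are independent.

A *local factorization* consists of integers $m_k\ge0$ and matrices $Z_k\in\mathbb R^{P\times m_k}$, $G_{k\ell}\in\mathbb R^{m_k\times M}$ such that

$$U_\ell^{\mathsf T}=\sum_{k\in\mathcal N_\ell}Z_kG_{k\ell}\quad\text{for every }\ell.\tag{5}$$

Setting $G_{k\ell}=0$ for $\ell\notin\mathcal N_k$, we can write this as $\mathcal U^{\mathsf T}=\mathcal Z\mathcal G$. The *local rank* $r$ is the least possible value of $\sum_km_k$. Equivalently, it is the least number of vectors, each supported on one neighborhood, whose span contains $\mathcal R(\mathcal U)$. In a minimal factorization each $Z_k$ has independent columns, so $m_k\le P$. We write $m(S)=\sum_{k\in S}m_k$.

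### 2.2. Exact Algorithms and Their Memory

Between iterations, agent $k$ retains its model $w_k$ and an auxiliary vector $y_k$. The *memory* of an algorithm is $\sum_k\dim y_k$. Fixed weights and the work space used within an iteration are not counted. Thus (2) has memory $KM$.

For the lower bound, it is enough to observe an algorithm on the noiseless problems

$$J_k(w_k)=\tfrac12\|w_k-b_k\|^2,\qquad w^\star=\mathcal Pb.\tag{6}$$

We consider all algorithms that act on these problems as

$$(w_i,y_i)=\Phi(w_{i-1},y_{i-1},b),\tag{7}$$

where $\Phi$ is continuously differentiable and the components of agent $k$ depend on $b$ only through $\{b_\ell\}_{\ell\in\mathcal N_k}$. This allows nonlinear updates, proximal steps, multiple local updates, and one exchange of messages of any length. The map $\Phi$ may be designed with full knowledge of the graph and of $\mathcal U$.

**Definition 1 (Exactness).** The algorithm *tracks* $b$ if $\Phi(\cdot,\cdot,b)$ has a fixed point $(\mathcal Pb,y)$ with the following property. For every $\eta>0$ there is a $T$ such that, for all $b'$ sufficiently close to $b$, running $T$ iterations on problem $b'$ from this fixed point gives

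$$\|w_T-\mathcal Pb'\|\le\eta\|b'-b\|.\tag{8}$$

The algorithm is *exact* if it tracks every $b$. We denote the least memory of an exact algorithm by $m^\star$.

Condition (8) expresses the ability to adapt. It excludes schemes that let the step-size vanish, or that read the data only at initialization.

For linear $\Phi$, exactness is automatic if, for every $b$, the state converges from zero and $w_i\to\mathcal Pb$. Indeed, the limit is a fixed point. The displacement from it caused by a change $b'-b$ equals the trajectory from zero for problem $b'-b$. Its model component is a linear function of $b'-b$ that converges to $\mathcal P(b'-b)$, which gives (8).

### 2.3. Related Works

EXTRA [4], exact diffusion [5] and their subspace versions [3], [1] all keep at least one additional vector per agent. So does the recent memory-conscious method of [6].

The closest lower bound is due to Sundararajan, Van Scoy and Lessard [7, Corollary 6]. It states that one stored vector per agent does not suffice for consensus optimization. It assumes linear, time-invariant updates that are homogeneous across agents and coordinates, and in that class a second full vector is therefore needed. Lower bounds on the state dimension are also known for resolvent splitting [8], [9], where the restriction is on oracle calls and no network is prescribed.

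Several of our ingredients have precedents. Gradients are exchanged between neighbors in [10], and optimizer states are partitioned among workers with global communication in [11]. Naor and Roth [12] store a file so that every node can recover it from its neighborhood, and show that fractional domination governs the cost. For consensus, computing $r$ is the real linear version of their problem. For general subspaces, $r$ is a variant with prescribed supports of the outer dimension of Paturi and Pudlák [13]. The use of a centroid and a long-term model in Section 4 follows [14], [2].

Our contributions are as follows.

- For every network and subspace, we prove that $m^\star\ge r-P$. An algorithm of the form (7) with less memory tracks almost no problem.
- We construct an exact algorithm that stores only a sketch of the correction. It has the first-order performance stated for (2) in [1], at the price of longer messages and a network-dependent step-size condition.
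- For subspaces in general position that admit a combination matrix, we obtain $m^\star\le2r$. We give sharper bounds for consensus on every connected graph, for ring lattices, and for almost every such subspace on regular graphs. In particular, the second vector required in the class of [7] can be replaced by about $M/(d+1)$ scalars.

## 3. Algorithm Development

Two properties make (2) exact. First, it preserves the identity $\mathcal U^{\mathsf T}w_i=\mathcal U^{\mathsf T}\psi_i$, which forces $\mathcal U^{\mathsf T}\nabla\mathcal J(w)=0$ at a fixed point. Second, $\psi_i$ enters the combination step only through its increments, which forces $w=\mathcal Aw$ there.

The first property involves only the $P$ numbers $\mathcal U^{\mathsf T}\psi_i$. By (5), these are determined by the sketch $\mathcal G\psi_i$, which can be formed in one exchange. We therefore store the sketch and add its increments to the models through a matrix $\mathcal C$, with blocks $C_{\ell k}\in\mathbb R^{M\times m_k}$, such that

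$$\mathcal U^{\mathsf T}\mathcal C=\mathcal Z.\tag{9}$$

We distinguish two cases by a delay $\theta$.

- **$\theta=0$:** $\mathcal C$ is block diagonal, so each agent applies its own increment at once.
- **$\theta=1$:** $C_{\ell k}=0$ for $\ell\notin\mathcal N_k$, and the increments travel with the next exchange.

Put $\mathcal D=\mathcal C\mathcal G$ and $D=\|\mathcal D\|$. By (5) and (9),

$$\mathcal P\mathcal D=\mathcal P,\qquad\text{and hence } D\ge1.\tag{10}$$

Since $\mathcal D$ can amplify errors, we refresh the sketch gradually. Set

$$a=1-\lambda,\qquad \epsilon=\frac{a}{64D},\qquad \mu_\theta=(1+\theta\epsilon)\mu.\tag{11}$$

**Algorithm 1: Sketched Subspace Diffusion.** Initialize $w_{k,0}=0$ and $y_{k,0}=y_{k,-1}=0\in\mathbb R^{m_k}$. For $i\ge1$, each agent performs three steps.

Adapt:
$$\psi_{k,i}=w_{k,i-1}-\frac{\mu_\theta}{\epsilon}\widehat{\nabla J}_k(w_{k,i-1}).\tag{12}$$

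Sketch:
$$y_{k,i}=(1-\epsilon)y_{k,i-1}+\epsilon\sum_{\ell\in\mathcal N_k}G_{k\ell}\psi_{\ell,i}.\tag{13}$$

Combine and correct:
$$w_{k,i}=\sum_{\ell\in\mathcal N_k}\Big(A_{k\ell}w_{\ell,i-1}+C_{k\ell}(y_{\ell,i-\theta}-y_{\ell,i-1-\theta})\Big).\tag{14}$$

In both cases, everything that agent $k$ needs from a neighbor is available after (12). One exchange therefore suffices, with $M+m_k$ scalars sent over each link into $k$. The memory of agent $k$ is $(1+\theta)m_k$.

**Example.** In the *ring lattice* of even degree $d<K$, each agent on a cycle is linked to the $d/2$ nearest agents on either side. Consider consensus on this graph, with $d+1$ dividing both $K$ and $M$. Split the coordinates into $d+1$ equal groups. Let $C_{kk}^{\mathsf T}$ select group $k\bmod(d+1)$, and let $G_{k\ell}=C_{kk}^{\mathsf T}$ for $\ell\in\mathcal N_k$. Each group occurs once in every neighborhood, so (5) and (9) hold with $Z_k=U_k^{\mathsf T}C_{kk}$. Each agent stores $M/(d+1)$ auxiliary scalars, and the Cauchy–Schwarz inequality gives $D\le\sqrt{d+1}$.

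## 4. Convergence Analysis

This section uses (3), (5) and (9), but not general position. Let $g^\star=\nabla\mathcal J(w^\star)$, so that $\mathcal Pg^\star=0$, and let $h_i=\widehat{\nabla\mathcal J}(w_{i-1})-g^\star$. With $z_i=\mathcal Cy_i$ and $e_i=z_{i-1}-z_i$, the algorithm becomes

$$e_i=\epsilon(z_{i-1}-\mathcal Dw_{i-1})+\mu_\theta\mathcal D(g^\star+h_i),\qquad w_i=\mathcal Aw_{i-1}-e_{i-\theta}.\tag{15}$$

Applying $\mathcal P$ to the second relation and summing over time gives $\mathcal Pw_i=\mathcal Pz_{i-\theta}$. Define

$$\begin{aligned}
v_i&=w_i-\mathcal Pz_i=\mathcal P^\perp w_i+\theta\mathcal Pe_i,\\
q_i&=\epsilon(I-\mathcal D\mathcal P)z_i+\mu_\theta\mathcal Dg^\star,\\
f_i&=\mu_\theta h_i-\epsilon v_{i-1}.
\end{aligned}$$

By (10), $\mathcal Pq_i=0$. Substitution into (15) yields, in turn,

$$e_i=q_{i-1}+\mathcal Df_i,\qquad \mathcal Pe_i=\mathcal Pf_i,\tag{16}$$

$$q_i=(1-\epsilon)q_{i-1}-\epsilon\mathcal D\mathcal P^\perp f_i,\tag{17}$$

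$$\mathcal P^\perp w_i=(\mathcal A-\mathcal P)\mathcal P^\perp w_{i-1}-\mathcal P^\perp e_{i-\theta}.\tag{18}$$

The second identity in (16) says that $\mathcal Pe_i+\theta\epsilon\mathcal Pe_{i-1}=\mu_\theta\mathcal Ph_i$. Hence the centroid $\bar w_i\triangleq\mathcal P\big(z_i+\frac{\theta\epsilon}{1+\epsilon}e_i\big)$ satisfies

$$\bar w_i=\bar w_{i-1}-\mu\mathcal P\,\widehat{\nabla\mathcal J}(w_{i-1}).\tag{19}$$

This is the centroid recursion found for (2) in [1], and the sketch does not appear in it. It remains to control the deviation

$$u_i\triangleq w_i-\bar w_i=\mathcal P^\perp w_i+\tfrac{\theta}{1+\epsilon}\mathcal Pe_i.$$

The two terms are orthogonal, so $\|u_i\|\le\|v_i\|$.

### 4.1. Stability

We use network-level forms of the usual conditions [1], [14]. Expectation given the past up to time $i-1$ is written $\mathbb E_{i-1}$.

**Assumption 1 (Risks).** Each $J_k$ is $\nu$-strongly convex with $\delta$-Lipschitz gradient, where $0<\nu\le\delta$.

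**Assumption 2 (Gradient noise).** The noise $s_i=\widehat{\nabla\mathcal J}(w_{i-1})-\nabla\mathcal J(w_{i-1})$ satisfies
$$\mathbb E_{i-1}s_i=0,\qquad \mathbb E_{i-1}\|s_i\|^2\le\beta^2\|w_{i-1}-w^\star\|^2+\sigma^2.$$

The first lemma holds along every sample path.

**Lemma 1 (Deviation from the centroid).** Let $\omega_0=0$, let $\omega_i=(1-a/2)\omega_{i-1}+2\|e_i\|$, and set
$$V_i=\frac{16}{a}\omega_i^2+\frac{1024}{a^2\epsilon}\|q_i\|^2.$$
Then $\|u_i\|^2\le\omega_i^2\le V_i$, and

$$V_i\le\Big(1-\frac\epsilon2\Big)V_{i-1}-3\omega_{i-1}^2+\frac{3\mu^2}{\epsilon^2}\|h_i\|^2.\tag{20}$$

*Proof.* For either value of $\theta$, iterating (18) gives
$$\|v_i\|\le\|e_i\|+\sum_{j<i}\lambda^{i-1-j}\|e_j\|\le2\sum_{j\le i}(1-a/2)^{i-j}\|e_j\|=\omega_i,$$
because $1-a/2\ge\max\{\lambda,1/2\}$. This proves the first claim. It also gives $\|f_i\|\le2\mu\|h_i\|+\epsilon\omega_{i-1}$. Since $D\epsilon=a/64$, relations (16) and (17) imply
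$$\begin{aligned}
\omega_i&\le(1-a/4)\omega_{i-1}+2\|q_{i-1}\|+4D\mu\|h_i\|,\\
\|q_i\|&\le(1-\epsilon)\|q_{i-1}\|+\epsilon\big(\tfrac a{64}\omega_{i-1}+2D\mu\|h_i\|\big).
\end{aligned}$$
We square both inequalities using $((1-t)x+y)^2\le(1-t)x^2+y^2/t$:
$$\begin{aligned}
\omega_i^2&\le(1-a/4)\omega_{i-1}^2+\tfrac{32}a\|q_{i-1}\|^2+\tfrac{128}aD^2\mu^2\|h_i\|^2,\\
\|q_i\|^2&\le(1-\epsilon)\|q_{i-1}\|^2+\tfrac{\epsilon a^2}{2048}\omega_{i-1}^2+8\epsilon D^2\mu^2\|h_i\|^2.
\end{aligned}$$
Their weighted sum, with $D/a=1/(64\epsilon)$, is
$$V_i-V_{i-1}\le-\frac72\omega_{i-1}^2-\frac{512}{a^2}\|q_{i-1}\|^2+\frac{5\mu^2}{2\epsilon^2}\|h_i\|^2.$$
Finally, $\frac\epsilon2V_{i-1}\le\frac18\omega_{i-1}^2+\frac{512}{a^2}\|q_{i-1}\|^2$, and (20) follows. ∎

**Lemma 2 (Exactness and mean-square stability).** Let Assumptions 1–2 hold, put $L=\delta+\beta^2/\nu$, and let

$$0<\mu\le\frac{\epsilon}{4L}=\frac{1-\lambda}{256\,DL}.\tag{21}$$

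If $\sigma=0$, then $\mathbb E\|w_i-w^\star\|^2=O\big((1-\mu\nu/2)^i\big)$. In general, as $\mu\to0$,

$$\limsup_{i\to\infty}\mathbb E\|w_i-w^\star\|^2=O(\mu),\qquad\limsup_{i\to\infty}\mathbb E\|u_i\|^2=O(\mu^2).\tag{22}$$

*Proof.* Let $x_i=\bar w_i-w^\star\in\mathcal R(\mathcal U)$. Fix $i$, and put $\Delta=\nabla\mathcal J(w_{i-1})-g^\star$ and $B=\Delta^{\mathsf T}(w_{i-1}-w^\star)$. Strong convexity gives
$$B\ge\nu\|w_{i-1}-w^\star\|^2\ge\tfrac\nu2\|x_{i-1}\|^2-\nu\omega_{i-1}^2.$$
Cocoercivity of the gradient gives $\|\Delta\|^2\le\delta B$, and therefore $\mathbb E_{i-1}\|h_i\|^2\le LB+\sigma^2$. Moreover,
$$-2\Delta^{\mathsf T}x_{i-1}=-2B+2\Delta^{\mathsf T}u_{i-1}\le-\tfrac32B+2\delta\omega_{i-1}^2.$$
By (19), $x_i=x_{i-1}-\mu\mathcal Ph_i$. The preceding bounds then give
$$\mathbb E_{i-1}\|x_i\|^2\le\big(1-\tfrac{\mu\nu}2\big)\|x_{i-1}\|^2-\tfrac\mu2B+3\mu\delta\omega_{i-1}^2+\mu^2(LB+\sigma^2).$$
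Let $W_i=\|x_i\|^2+\mu\delta V_i$. Adding $\mu\delta$ times (20) and using $\mu\nu\le\epsilon$, we find
$$\mathbb E_{i-1}W_i\le\big(1-\tfrac{\mu\nu}2\big)W_{i-1}-\tfrac\mu2B+\mu^2\Big(1+\frac{3\mu\delta}{\epsilon^2}\Big)(LB+\sigma^2).$$
Condition (21) implies $\mu L(1+3\mu\delta/\epsilon^2)\le\frac14+\frac3{16}<\frac12$. Thus

$$\mathbb EW_i\le\big(1-\tfrac{\mu\nu}2\big)\mathbb EW_{i-1}+\mu^2\Big(1+\frac{3\mu\delta}{\epsilon^2}\Big)\sigma^2.\tag{23}$$

Since $\|w_i-w^\star\|^2\le2\|x_i\|^2+2V_i$, this proves the claim for $\sigma=0$.

In general, (23) gives $\limsup\mathbb E\|x_i\|^2=O(\mu)$ and $\limsup\mathbb EV_i=O(1)$. Hence $\limsup\mathbb E\|h_i\|^2=O(1)$. Returning to (20) improves the second bound to $\limsup\mathbb EV_i=O(\mu^2)$, which proves (22). ∎

Without noise, the sketches also converge, because (13) is a stable filter with a convergent input. Algorithm 1 is linear on the problems (6), so it is exact in the sense of Definition 1.

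### 4.2. Performance

**Assumption 3 (Higher-order conditions).** The risks are twice differentiable. With $\mathcal H^\star=\nabla^2\mathcal J(w^\star)$, there is a constant $\kappa$ such that
$$\|\nabla^2\mathcal J(w)-\mathcal H^\star\|\le\kappa\|w-w^\star\|,\qquad\mathbb E_{i-1}\|s_i\|^4\le\kappa\big(1+\|w_{i-1}-w^\star\|^4\big).$$
The covariance $\mathbb E_{i-1}s_is_i^{\mathsf T}$ is a fixed function of $w_{i-1}$. It is continuous at $w^\star$, where its value is $\mathcal R_s^\star$.

**Theorem 1 (Mean-squared deviation).** Under (3), (5), (9) and Assumptions 1–3, Algorithm 1 satisfies

$$\limsup_{i\to\infty}\frac1K\mathbb E\|w_i-w^\star\|^2=\frac\mu{2K}\operatorname{Tr}\Big((\mathcal U^{\mathsf T}\mathcal H^\star\mathcal U)^{-1}\mathcal U^{\mathsf T}\mathcal R_s^\star\,\mathcal U\Big)+o(\mu).\tag{24}$$

*Proof.* All orders in $\mu$ below refer to limits superior in $i$. Let $s_i^o=s_i\mathbb 1\{\|w_{i-1}-w^\star\|\le1\}$. These are martingale differences with bounded fourth moments. By (22),
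$$\mathbb E\|s_i-s_i^o\|^2\le(\beta^2+\sigma^2)\,\mathbb E\|w_{i-1}-w^\star\|^2=O(\mu).$$
The noise covariance is bounded on the unit ball around $w^\star$ and continuous at its center. Hence (22) also gives $\|\mathbb Es_i^os_i^{o\mathsf T}-\mathcal R_s^\star\|=o(1)$.

With $H=\mathcal U^{\mathsf T}\mathcal H^\star\mathcal U$, define the long-term model
$$x_i^o=-\mu\sum_{j=1}^i\mathcal U(I-\mu H)^{i-j}\mathcal U^{\mathsf T}s_j^o.$$
It obeys $x_i^o=x_{i-1}^o-\mu\mathcal P(\mathcal H^\star x_{i-1}^o+s_i^o)$. Its summands are uncorrelated, and $\mu^2\sum_{n\ge0}(I-\mu H)^{2n}=\mu(2H-\mu H^2)^{-1}$. Therefore (24) holds with $x_i^o$ in place of $w_i-w^\star$.

For martingale differences $\xi_j$, Burkholder's inequality [15] gives $(\mathbb E\|\sum_j\xi_j\|^4)^{1/2}\le C\sum_j(\mathbb E\|\xi_j\|^4)^{1/2}$, with $C$ independent of the number of terms. Thus $\mathbb E\|x_i^o\|^4=O(\mu^2)$.

The difference $\chi_i=x_i-x_i^o\in\mathcal R(\mathcal U)$ satisfies
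$$\chi_i=\mathcal P\Big(\chi_{i-1}-\mu\big[\nabla\mathcal J(\bar w_{i-1})-\nabla\mathcal J(w^\star+x_{i-1}^o)\big]-\mu\rho_i-\mu(s_i-s_i^o)\Big),$$
where
$$\rho_i=\big[\nabla\mathcal J(w_{i-1})-\nabla\mathcal J(\bar w_{i-1})\big]+\big[\nabla\mathcal J(w^\star+x_{i-1}^o)-g^\star-\mathcal H^\star x_{i-1}^o\big].$$
We have $\|\rho_i\|\le\delta\|u_{i-1}\|+\kappa\|x_{i-1}^o\|^2$, so $\mathbb E\|\rho_i\|^2=O(\mu^2)$. For $\mu\le1/\delta$, a gradient step contracts distances by the factor $1-\mu\nu$. Consequently,
$$\mathbb E\|\chi_i\|^2\le(1-\mu\nu)\mathbb E\|\chi_{i-1}\|^2+\frac\mu\nu\mathbb E\|\rho_i\|^2+\mu^2\mathbb E\|s_i-s_i^o\|^2,$$
and $\mathbb E\|\chi_i\|^2=O(\mu^2)$. Since $w_i-w^\star=x_i^o+\chi_i+u_i$, the result follows from (22) and the Cauchy–Schwarz inequality. ∎

Expression (24) is the per-agent centralized benchmark of [1], [2]. To first order in $\mu$, discarding most of the correction costs no accuracy.

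## 5. Memory Requirements

### 5.1. Lower Bound

**Theorem 2 (Necessary memory).** For any network and subspace, consider an algorithm of the form (7) with memory $c<r-P$. The set of problems $b\in\mathbb R^{KM}$ that it tracks has Lebesgue measure zero. In particular, $m^\star\ge r-P$.

*Proof.* Let $X\subset\mathbb R^{KM}\times\mathbb R^c$ consist of the pairs $(b,y)$ for which $(\mathcal Pb,y)$ is a fixed point with property (8). We must show that the projection of $X$ onto the first factor is a null set.

Fix $(b,y)\in X$. Let $\Phi_1$ and $\Phi_2$ be the Jacobians of $\Phi$ at $(\mathcal Pb,y,b)$ with respect to the state and to $b$, respectively.

*Step 1: tracking forces $\operatorname{rank}\Phi_2\ge r$.* Suppose that $\Phi_2\xi=0$, and run the algorithm from the fixed point on problem $b+t\xi$. By the chain rule, the derivative at $t=0$ of the state after $T$ iterations is $\sum_{j=0}^{T-1}\Phi_1^j\Phi_2\xi=0$. Thus $w_T=\mathcal Pb+o(t)$. Dividing (8) by $|t|$ and letting $t\to0$ gives $\|\mathcal P\xi\|\le\eta\|\xi\|$. As $\eta$ is arbitrary, $\mathcal U^{\mathsf T}\xi=0$.

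It follows that every row of $\mathcal U^{\mathsf T}$ lies in the row space of $\Phi_2$. Choose a basis of that space among the rows of $\Phi_2$. Each chosen row belongs to some agent $k$ and is therefore supported on $\mathcal N_k$. By the definition of the local rank, there are at least $r$ such rows.

*Step 2: the auxiliary state cannot absorb that many directions.* The set $X$ lies in the zero set of the continuously differentiable map
$$\Psi(b,y)=\Phi(\mathcal Pb,y,b)-(\mathcal Pb,y).$$
In a direction $(\xi,0)$ with $\mathcal P\xi=0$, the derivative of $\Psi$ is $\Phi_2\xi$. Such vectors $\xi$ form a subspace of codimension $P$. Hence the Jacobian of $\Psi$ has rank at least $r-P\ge c+1$.

Select $c+1$ components of $\Psi$ with independent gradients at $(b,y)$. By the implicit function theorem, their common zeros near $(b,y)$ form a $C^1$ manifold of dimension $KM+c-(c+1)=KM-1$. Its projection to $\mathbb R^{KM}$ is a null set. Countably many such neighborhoods cover $X$, which completes the proof. ∎

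The proof does not restrict how states are shared. The bound persists even if every agent can read the entire state of the network, as long as fresh information about the risks travels one hop per iteration.

### 5.2. Tightness

Define the domination parameter

$$\gamma_{P,M}=\min\Big\{\sum_km_k:\ m_k\in\{0,\dots,M\},\ \ m(\mathcal N_\ell)\ge P\text{ for all }\ell\Big\}.\tag{25}$$

**Theorem 3 (Least memory).** If the subspace is in general position and admits a combination matrix, then

$$r-P\le m^\star\le\min\{2r,\ \gamma_{P,M}\}.\tag{26}$$

Both upper bounds are realized by Algorithm 1. If every agent has degree at least $d$, then $\lceil P/(d+1)\rceil$ auxiliary scalars per agent suffice.

*Proof.* The lower bound is Theorem 2.

We first show that $|\mathcal N_k|M>P$ for every $k$. Otherwise, the rows of $\mathcal U_{\mathcal N_k}$ are independent by (4). Then $(I-\mathcal A)\mathcal U=0$ forces block row $k$ of $I-\mathcal A$ to vanish. By symmetry, $\mathcal A$ fixes every vector supported on agent $k$, so these vectors lie in $\mathcal R(\mathcal U)$ by (3). This is impossible, because the blocks of the other $K-1$ agents have rank $P$.

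Thus $\operatorname{rank}\mathcal U_{\mathcal N_k}=P$, and every $Z_k$ can be written as $\sum_{\ell\in\mathcal N_k}U_\ell^{\mathsf T}C_{\ell k}$. Algorithm 1 with $\theta=1$ and a minimal factorization therefore has memory $2r$.

Now let $\{m_k\}$ be feasible in (25). We use Rado's theorem in its defect form [16, Section 11.2]. It states that, for subspaces $X_1,\dots,X_n$, the largest dimension spanned by vectors $x_j\in X_j$ is
$$\min_{I\subseteq\{1,\dots,n\}}\Big(\dim\sum_{j\in I}X_j+n-|I|\Big).$$
Fix $\ell$, and take $m_k$ copies of $\mathcal R(U_k^{\mathsf T})$ for each $k\in\mathcal N_\ell$. If $S$ is the set of agents represented in $I$, the expression being minimized is at least
$$\min\{|S|M,P\}+m(\mathcal N_\ell\setminus S)\ge\min\{m(\mathcal N_\ell),P\}=P.$$
Hence some matrices $C_{kk}\in\mathbb R^{M\times m_k}$ make the columns of $Z_k=U_k^{\mathsf T}C_{kk}$, $k\in\mathcal N_\ell$, span $\mathbb R^P$.

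In other words, $\det\sum_{k\in\mathcal N_\ell}Z_kZ_k^{\mathsf T}$ is a nonzero polynomial in the entries of the $C_{kk}$. Almost every choice of these entries therefore works for all $\ell$ at once. For such a choice, (5) can be solved for the $G_{k\ell}$, and Algorithm 1 applies with $\theta=0$.

Finally, let $d_0\ge d$ be the minimum degree. The allocation $m_k=\lceil P/(d_0+1)\rceil$ is feasible in (25), since $(d_0+1)M>P$. ∎

The term $-P$ cannot be removed. On a complete graph $r=P$, while projected gradient descent needs no auxiliary memory.

We next evaluate the bounds. Let $\gamma_f$ be the fractional domination number, that is, the least total of nonnegative real weights that give every neighborhood weight at least one.

**Corollary 1 (Explicit costs).**

**(a) Consensus.** On every connected network with $K\ge2$,
$$\gamma_{M,M}-M\le m^\star\le\gamma_{M,M},\qquad\text{where } M\gamma_f\le\gamma_{M,M}\le M\gamma_f+K.\tag{27}$$

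**(b) Ring lattices.** Let the subspace be in general position, and put $p=\lceil P/M\rceil$. On the ring lattice of degree $d\ge2p$, a combination matrix exists and
$$\frac P{d+p}-\frac PK\le\frac{m^\star}K\le\Big\lceil\frac P{d+1}\Big\rceil.\tag{28}$$

**(c) Generic subspaces.** Fix a $d$-regular network and $P\le(K-1)M$. Outside a null set of subspaces, every subspace that admits a combination matrix satisfies
$$\frac P{d+1+P/M}-\frac PK\le\frac{m^\star}K\le\Big\lceil\frac P{d+1}\Big\rceil.\tag{29}$$

*Proof.* By (5), every local factorization satisfies

$$m\Big(\bigcup_{\ell\in S}\mathcal N_\ell\Big)\ge\operatorname{rank}\mathcal U_S\quad\text{for every }S.\tag{30}$$

(a) Apply (30) to single agents. A minimal factorization has $m_k\le P=M$, so it is feasible in (25), and $r\ge\gamma_{M,M}$. A combination matrix is $(I-\Lambda/\|\Lambda\|)\otimes I_M$, where $\Lambda$ is the graph Laplacian. Thus Theorem 3 applies. The comparison with $\gamma_f$ follows by scaling weights by $M$ and rounding up.

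(b) For each window $S$ of $p+1$ consecutive agents, let $\Pi_S$ be the orthogonal projector onto the vectors that are supported on $S$ and orthogonal to $\mathcal R(\mathcal U)$. Every window is a clique, so $\mathcal L=\sum_S\Pi_S$ has the sparsity required in (3).

If $\mathcal Lw=0$, then $w_S=\mathcal U_S\alpha_S$ on each window, for some $\alpha_S\in\mathbb R^P$. Adjacent windows share $p$ agents, whose blocks have rank $P$, so all the $\alpha_S$ agree. Hence $\ker\mathcal L=\mathcal R(\mathcal U)$, and $I-\mathcal L/\|\mathcal L\|$ is a combination matrix.

Now sum (30) over the $K$ sets of $p$ consecutive agents. Each $m_k$ is counted at most $d+p$ times, so $(d+p)r\ge KP$. Apply Theorem 3.

(c) Neither $r$ nor general position depends on the basis of the subspace. We may therefore let $\mathcal U$ range over all of $\mathbb R^{KM\times P}$, where almost every matrix is in general position.

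Fix an allocation $\{m_k\}$ with total $n$. The matrices of the form (5) are the image of a polynomial map of $Pn+(d+1)Mn$ real parameters. If this number is below $KMP$, the image is a null set. There are countably many allocations, so almost every $\mathcal U$ satisfies
$$\big(P+(d+1)M\big)r\ge KMP.$$
Apply Theorem 3. ∎

The ratio of the two sides of (28), and likewise of (29), tends to one when $d/K$, $d/P$ and $P/(dM)$ tend to zero. In this regime the least memory per agent is $(1+o(1))P/(d+1)$. The memory of exact subspace diffusion can thus be divided by $(d+1)M/P$, and asymptotically by no more.

**Bandlimited tasks.** Let $V$ hold the $p$ lowest Fourier modes of the cycle, with $p<K$ odd. A nonzero trigonometric polynomial of degree $(p-1)/2$ has at most $p-1$ zeros per period, so $V\otimes I_M$ is in general position. Take $p=3$, $d=98$, $K=10^4$, and $M$ divisible by $33$. By (28), the least memory lies between $2.94\%$ and $3.04\%$ of that used by (2).

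**Networks with little room for improvement.** Attach one new leaf to each vertex of a connected graph, for a total of $K$ agents. The neighborhoods of the $K/2$ leaves are disjoint, so $\gamma_{M,M}\ge KM/2$. For consensus, (27) gives $m^\star\ge KM/2-M$. On these networks, (2) is asymptotically within a factor of two of optimal.

**The role of matrix weights.** Suppose that a consensus algorithm runs a separate scalar algorithm for each coordinate. Applying (27) to each of them shows that it needs memory at least $M(\gamma_{1,1}-1)$, where $\gamma_{1,1}$ is the ordinary domination number. For random $d$-regular graphs, $\gamma_{1,1}=(1+o(1))K\ln d/d$ with high probability, as $K$ and then $d$ grow [17]. In contrast, $\gamma_f=K/(d+1)$. For large $M$, matrix-valued weights therefore save a factor of about $\ln d$. They are used in [1]–[3] to go beyond consensus, but they also reduce the memory needed for consensus itself.

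## 6. Conclusion

For subspaces in general position that admit a combination matrix, the local rank determines the memory cost of exactness up to a factor of two and an additive $P$, among algorithms of the form (7). For consensus, the factor of two disappears on every connected graph. It also disappears asymptotically in the regimes of (28) and (29) described above. The reduction in memory preserves linear convergence and first-order steady-state performance, although our step-size guarantee shrinks with the norm $D$ of the sketching operator. We have not determined whether that restriction is necessary, or whether some subspace that admits a combination matrix requires nearly all of the $KM$ scalars used by exact subspace diffusion.
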